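# Kantian Programs for Arbitrary Games and Graph Canonization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate asked whether Kantian equilibrium has a tractable extension to all finite normal form games, and suggested that it may have none. We study this question for agents that run a common program, share random bits, and see the payoff table under private numberings of the players and actions. The best outcomes of such programs are defined in every game, and they generalize both mixed Kantian equilibria and the Kantian program equilibria of symmetric games.

Our main result concerns agents that exchange logarithmically many bits. A polynomial-time program that is nearly optimal in every game exists if and only if graphs can be canonized in randomized polynomial time. Moreover, an inverse-polynomial advantage over blind guessing, on one family of symmetric games, can be converted into nearly optimal play in all games. With unrestricted messages the same holds with graph isomorphism in place of canonization. With no messages and arbitrarily many players, any fixed accuracy is attainable in quasipolynomial time but, under the randomized Exponential Time Hypothesis, not in polynomial time.

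## 1 Introduction

Most of game theory asks what an agent should do when the behavior of the others is held fixed. Moral reasoning often starts from another question: what would happen if everyone acted as I do? For artificial agents this can be literally the right question. Agents that run the same code do act alike, and whoever chooses the code chooses for all of them.

In symmetric games this reasoning leads to *Kantian equilibrium* [15, 25]: each agent takes the action, pure or mixed, that would be best if everybody took it. Istrate [20] examined the concept computationally and found three difficulties. Mixed Kantian equilibria are NP-hard to compute. When $k$ players have $r$ equally good Kantian actions, guessing among them can cost a factor $r^{k-1}$, the *price of miscoordination*. Finally, in a general game it is unclear what "the same action" means.

Replacing the common action by a common program [29], he obtained *Kantian program equilibria* for a class of nearly symmetric games. He asked for a tractable extension to all games, and suggested that there may be none. We address this question by taking the common program as the only primitive.

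> All agents run the same program and have a common source of random bits. Each receives the full payoff table, with players and actions listed in an order of its own. Actions may carry public names, but need not. A program is Kantian if no other program, run by everybody, does appreciably better.

We ask four questions.

1. *What is Kantian behavior in an arbitrary game?* We characterize the outcomes of common programs (Theorem 1). In symmetric games with named actions, the best outcomes are given by mixed Kantian equilibria when agents are silent, and by Istrate's Kantian program equilibria when they communicate.

2. *Can it be implemented efficiently?* For any fixed accuracy, quasipolynomial time suffices (Theorem 2). **For agents that exchange logarithmically many bits, a polynomial-time Kantian program for all games exists if and only if graphs have randomized polynomial-time canonization** (Theorem 3). Whether they do is a long-standing open problem, which we do not settle.

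3. *Can efficient agents at least reduce the price of miscoordination?* With short messages, they can do so only if they can eliminate it. Either some efficient program is nearly optimal in every game, or every efficient program pays essentially the full factor $r^{k-1}$ in some symmetric games where perfect coordination is possible (Theorem 3 and Corollary 1). A deterministic version applies to solution concepts that select a mixed profile and ignore the order of actions (Theorem 4).

4. *How does the answer depend on communication?* Long messages lower the barrier from canonization to graph isomorphism (Theorem 5). Silence among many players creates a second barrier, which makes polynomial time impossible under the randomized Exponential Time Hypothesis (Theorem 6).

The lower bounds of Theorems 3–5 use games whose actions have no public names. Theorem 6 holds in the original setting of symmetric games with a common action set.

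Section 2 fixes notation. Section 3 defines the general equilibria and gives programs that play them. Section 4 contains the main result, and Section 5 treats long messages and silence. Related work and the proofs are in the Appendix.

## 2 Preliminaries

A *game* $G$ has $n\ge2$ players, pairwise disjoint finite action sets $A_i$ with $|A_i|\ge2$, and rational payoffs $u_i:A\to[0,1]$, where $A=\prod_iA_i$. It also has a *frame* (cf. [4]), which gives each action a public name. Names need not be distinct, and the game is *unnamed* if they are all equal. A game is given by its full table of payoffs and names. The length $N$ of the table does not depend on the order of listing, and $N\ge|A|\ge2^n$.

An *isomorphism* of games is a bijection of actions that maps action sets onto action sets, hence players to players, and preserves names and payoffs. We write $\Gamma$ for the automorphism group of $G$, and $\Gamma_0$ for the normal subgroup that fixes every player. A *named symmetric game* is a symmetric game with a common action set, in which each player's copy of an action $x$ is named $x$. In such a game $\Gamma$ consists of the permutations of the players, and $\Gamma_0$ is trivial.

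Fix a rational $\alpha\in[0,1]$. The *welfare* of a distribution $p$ on $A$ is
$$W(p)=(1-\alpha)\min_i u_i(p)+\frac{\alpha}{n}\sum_i u_i(p).$$
The cases $\alpha=0$ and $\alpha=1$ are the Rawlsian and Bentham–Harsányi criteria of [20]. The function $W$ is concave and invariant under isomorphisms. It can be maximized over the mixtures of a given list of distributions by linear programming. If $p\ge\lambda q$ pointwise, with $\lambda\geq 0$, then $W(p)\ge\lambda W(q)$.

**Definition 1.** A *labeling* assigns to each graph $X$ on the vertex set $\{1,\dots,\nu\}$ a permutation of the vertices. We write $F(X)$ for the permuted graph. The labeling is *canonical* if $X\cong X'$ implies $F(X)=F(X')$.

Graphs have *randomized polynomial-time canonization* if there are polynomial-time computable labelings $F_s$, indexed by strings $s$ of length $\mathrm{poly}(\nu)$, such that for at least half of all $s$ the labeling $F_s$ is canonical on all $\nu$-vertex graphs.

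A composition of labelings is canonical as soon as one factor is. The failure probability can therefore be made exponentially small. Babai [3] gives a deterministic canonical labeling in time $\exp((\log\nu)^{O(1)})$.

We also use graphs whose vertices are colored by positive integers of polynomial magnitude. Let $\widehat X$ be the uncolored graph obtained from $X$ by attaching $j+1$ new leaves to each vertex of color $j$. The isomorphisms $X\to Y$ are exactly the restrictions of the isomorphisms $\widehat X\to\widehat Y$. So colors make no difference to isomorphism testing or canonization.

## 3 Kantian Equilibria in Arbitrary Games

A *view* of player $i$ is a numbering of the players in which $i$ comes first, together with a numbering of each action set. The table of $G$, listed in this order, is the player's *presentation*.

**Definition 2.** A *program* is a randomized algorithm that all players run as follows.

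- Each player has an independent, uniformly random view. It receives its presentation and possibly an accuracy parameter $\varepsilon\in(0,1)$.
- Each player has private random bits, and all players read the same shared random string.
- There are $b$ rounds, where $b$ is computed by the program and is the same for all presentations of the game. In each round every player broadcasts one bit and receives the others' bits, ordered according to its own view.
- Each player outputs the number of one of its own actions.

The resulting distribution on $A$ is the *outcome*. A program is *silent* if $b=0$, and *terse* if $b=O(\log(N/\varepsilon))$. It is *efficient* if it runs in time $\mathrm{poly}(N,1/\varepsilon)$. If there is no accuracy parameter, read $\varepsilon=1$ in these bounds.

The protocols of [20], in which each agent announces a few random bits, are terse.

**Definition 3.** A mixed profile is *invariant* if it gives equal probabilities to actions in the same $\Gamma$-orbit. Let $\mathcal S(G)$ be the convex hull of the product distributions of invariant profiles.

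A *box* is the uniform distribution on a set $\prod_iO_i$, where each $O_i\subseteq A_i$ is a $\Gamma_0$-orbit. Let $\mathcal T(G)$ be the set of $\Gamma$-invariant mixtures of boxes.

**Theorem 1.** *For every game $G$, the closure of the set of outcomes of silent programs is $\mathcal S(G)$. The closure of the set of outcomes of all programs is $\mathcal T(G)$.*

**Definition 4.** The *silent Kantian equilibria* of $G$ are the Pareto optimal elements of $\mathcal S(G)$. The *communicating Kantian equilibria* are the Pareto optimal elements of $\mathcal T(G)$. Put
$$\operatorname{val}_0(G)=\max_{\mathcal S(G)}W,\qquad \operatorname{val}(G)=\max_{\mathcal T(G)}W.$$
A *Kantian program* is a program whose outcome has welfare at least $(1-\varepsilon)\operatorname{val}(G)$ for every $G$ and $\varepsilon$.

Both sets are compact, so both kinds of equilibria exist in every game.

**Example 1.** In a named symmetric game, $\mathcal S(G)$ consists of the mixtures of profiles $(x,\dots,x)$. The silent equilibria are thus the mixtures of mixed Kantian equilibria. The set $\mathcal T(G)$ consists of the mixtures of uniform distributions on orbits of pure profiles, and the communicating equilibria use only the orbits of greatest average payoff. These are the Kantian program equilibria of [20, Theorem 10].

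**Example 2.** If $\Gamma_0$ is trivial, the boxes are the pure profiles. Averaging over $\Gamma$ does not lower welfare, so $\operatorname{val}(G)$ is the maximum of $W$ over all distributions. In Roemer's version of Bach or Stravinsky, the choice $\alpha=0$ selects the fair lottery between $(B,B)$ and $(S,S)$ advocated in [20].

Given canonization, communicating agents can proceed as follows.

> **Algorithm 1.**
> 1. Broadcast a random tag of $\lceil\log_2(2n^2/\varepsilon)\rceil$ bits.
> 2. Add each player's tag to the names of that player's actions.
> 3. Put the tagged game into canonical form.
> 4. Find a mixture of its boxes with the greatest welfare.
> 5. Draw a box using the shared bits, and play uniformly in your own component of it.

**Theorem 2.** *Suppose that a deterministic or randomized canonization subroutine is available. Count each call on a graph with $\mathrm{poly}(N)$ vertices as one step.*

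1. *Algorithm 1 is a terse Kantian program that takes $\mathrm{poly}(N,1/\varepsilon)$ steps.*
2. *There is a silent program that, given an integer $t\ge1$, takes $\mathrm{poly}(N^t,1/\varepsilon)$ steps and attains welfare at least $(1-\varepsilon)e^{-n/t}\operatorname{val}_0(G)$.*

*In particular, for fixed $\varepsilon$, both values can be attained within a factor $1-\varepsilon$ in all games in quasipolynomial time.*

If each player's actions have distinct names, step 3 is just sorting, and Algorithm 1 is efficient outright. In general, canonization looks like much more than the agents need, since they only have to agree on one box. We show next that they cannot avoid it.

## 4 The Price of Miscoordination for Efficient Agents

### 4.1 Meeting games

**Definition 5.** Let $H$ be a graph, $R$ a set of $r\ge2$ of its vertices, and $\theta\in(0,1/4]$ a rational number. In the $k$-player *meeting game* on $(H,R)$, each player chooses a vertex of $H$. The game is unnamed, and all players receive

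- $1$ if they all choose the same vertex of $R$, in which case we say that they *meet*;
- $2\theta$ if they all choose the same vertex outside $R$;
- $\theta$ if the set of chosen vertices is an edge of $H$;
- $0$ otherwise.

Unless stated otherwise, $\theta=1/4$. The game is *focal* if every automorphism of $H$ that preserves $R$ fixes every vertex of $R$.

A meeting game is a symmetric diagonal game in the sense of [20], and its Kantian actions are the vertices of $R$. Players who guess uniformly among them meet with probability $r^{1-k}$.

An automorphism of the game permutes the unanimous profiles, since only these pay more than $\theta$. It therefore consists of a permutation of the players and a single automorphism of $H$ that preserves $R$. In a focal game the profile "everyone plays $v$" is thus invariant for each $v\in R$, and $\operatorname{val}_0=\operatorname{val}=1$.

**Example 3.** Let $H$ be the path $v_1v_2v_3v_4$. For $R=\{v_1,v_2\}$ the game is focal, and the players can meet by choosing the Kantian action of smaller degree. For $R=\{v_1,v_4\}$ nothing distinguishes the two Kantian actions.

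### 4.2 All or nothing

**Theorem 3.** *For each $k\ge2$ the following are equivalent.*

*(a) There is an efficient terse Kantian program, for all games with any number of players.*

*(b) For all fixed $n$ and $\varepsilon$, some polynomial-time silent program attains welfare at least $(1-\varepsilon)\operatorname{val}_0(G)$ in every $n$-player game $G$.*

*(c) There are constants $c,r_0$ and an efficient terse program under which the players meet with probability at least $r^{1-k}+N^{-c}$ in every focal $k$-player meeting game with $r\ge r_0$.*

*(d) Graphs have randomized polynomial-time canonization.*

Statement (c) asks for very little. The players have identical interests, could coordinate perfectly, may talk, and need only a slight edge over guessing. Yet such a program can be turned into one that is nearly optimal in every game, including asymmetric games with conflicting interests.

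**Corollary 1.** *Suppose that (d) fails. Then for all $k\ge2$ and $c\ge1$, every efficient terse program earns less than $r^{1-k}+N^{-c}$ in some focal $k$-player meeting games, with $r$ arbitrarily large and $\theta$ suitably small.*

These games have value 1, and $N\ge r^k$. So if (d) fails, efficient terse agents lose a factor $(1-o(1))r^{k-1}$. This is the worst case of [20, Theorem 3], and here it has purely computational causes.

**Corollary 2.** *If some language in $\mathrm{DTIME}(2^{O(m)})$ requires circuits of size $2^{\Omega(m)}$, then (a)–(d) are also equivalent to deterministic polynomial-time graph canonization.*

The lexicographically least adjacency matrix of a graph can be found with an NP oracle. A proof that (a) fails would therefore show that $\mathrm P\ne\mathrm{NP}$.

### 4.3 Solution concepts

The obstacle is not peculiar to programs. A *rule* is a deterministic algorithm that maps the table of a game to a rational mixed profile and commutes with isomorphisms. This is the invariance requirement of Harsanyi and Selten [14], without the rescaling of payoffs.

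**Theorem 4.** *The following are equivalent.*

*(a) For all fixed $n$ and $\varepsilon$, some polynomial-time rule attains, in every $n$-player game, at least $1-\varepsilon$ times the greatest average payoff of an invariant profile.*

*(b) There are a constant $r_0$ and a polynomial-time rule under which the players meet with probability greater than $1/r$ in every focal two-player meeting game with $r\ge r_0$.*

*(c) Graphs have a deterministic polynomial-time canonical labeling.*

Statement (c) is known to yield a logic that captures polynomial time [11]. Hence so would any polynomial-time rule that always improves on guessing in focal meeting games.

## 5 Long Messages and Silent Crowds

If messages can be long, one agent can describe the whole game and say what to play. The others still have to match that description with their own presentations.

**Theorem 5.** *For each $k\ge2$ the following are equivalent.*

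*(a) There is an efficient Kantian program, not necessarily terse.*

*(b) Statement (c) of Theorem 3 holds with the word "terse" deleted.*

*(c) Graph isomorphism is in BPP.*

At the other extreme, silent agents cannot distribute roles among themselves. This is costly when there are many of them. The *randomized Exponential Time Hypothesis* (ETH) implies that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ [18].

**Theorem 6.** *Assume randomized ETH. There is a constant $\beta$ such that the following hold, already for named symmetric games with common payoffs in $\{0,1\}$ and an unbounded number $n$ of players.*

1. *No silent program running in time $N^{\log N/(\log\log N)^\beta}$ guarantees a fixed positive fraction of $\operatorname{val}_0$.*
2. *No polynomial-time silent program guarantees a fraction $\exp(-n/(\log n)^\beta)$ of $\operatorname{val}_0$.*

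In these games $\operatorname{val}_0$ is the payoff of a mixed Kantian equilibrium, and sorting the names gives a canonical form and the orbits. Theorem 2 thus attains a fraction $1-\varepsilon$ in time $N^{O((\log N)/\varepsilon)}$, and a fraction $e^{-O(n)}$ in polynomial time. Both lower bounds are therefore tight up to factors $(\log\log N)^{O(1)}$ in the exponent.

## 6 Conclusions

Kantian equilibrium extends to all finite games once "acting alike" is read as running the same program. With short messages, the extension is tractable exactly when graph canonization is, and lowering one's ambitions to a slight edge over guessing does not help. For silent agents in games with many players, Istrate's pessimism is confirmed under randomized ETH.

Two questions remain. Does an advantage in meeting games with just two Kantian actions already imply polynomial-time canonization? Our proof uses polynomially many. And does Theorem 3 have an unconditional counterpart for programs without shared random bits?

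# Appendix

## A Related Work

Our starting point is [20]. The restriction to symmetric games persists in recent algorithmic work on Kantian equilibria [5]. Roemer's multiplicative variant [25] covers asymmetric games with real actions, but depends on the scale in which actions are measured [27].

The idea that players without a common language are confined to symmetry-respecting strategies is due to Crawford and Haller [6]; see also [2, 10, 16]. Private random relabelings form the label-free coordination model of Treutlein et al. [31]. They prove that a suitable tie-breaking method is optimal for common payoffs, without a polynomial time bound. The silent half of Theorem 1 is a variant of these results. Game isomorphism and the computation of game symmetries are equivalent to graph isomorphism [9, 30]. Those results concern finding symmetries, whereas ours assume only that a program plays well.

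Whether canonization reduces to isomorphism testing is a well-known open question; see [8]. Isomorphism algorithms have recently improved to $n^{O(\log n)}$ and beyond [13, 33]. The closest precedents for our main reduction are deterministic. Gurevich [12] derives canonization from a polynomial-time complete invariant. Propositions 15.3 and 15.4 of [32] derive isomorphism testing and canonization from invariant colorings of tuples with small ambiguity. Lemmas 4 and 5 below, and with them Theorem 4, are in the same spirit. In Theorem 3 no invariant is given, and one has to be extracted from an interactive randomized protocol that may almost always fail.

Several tools are borrowed. Rounding with a random offset comes from [17, 26]. Composing random maps until they coalesce is the idea behind coupling from the past [24]. Lemma 1 is a form of the grid approximation for polynomials on the simplex [21]. Theorem 6 combines the clique version [28] of the Motzkin–Straus theorem [23] with a birthday argument as in [1].

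## B Proof of Theorem 1

*Silent outcomes lie in $\mathcal S(G)$.* Fix the shared string. The players then act independently. If $g\in\Gamma$ maps player $i$ to player $j$, then $\lambda\mapsto\lambda\circ g^{-1}$ is a bijection from the views of $i$ to the views of $j$ that preserves presentations. So $j$ plays $g(a)$ with the same probability as $i$ plays $a$, and the profile is invariant. Now average over the shared string.

*All outcomes lie in $\mathcal T(G)$.* Condition on all random bits, on all presentations, and on how each view numbers the players. This determines all messages and all output numbers, and the views remain independent.

Two views that number the players alike give the same presentation exactly when they differ by an element of $\Gamma_0$. So each view is uniform on a set $\{\lambda\circ g:g\in\Gamma_0\}$, and the action bearing the output number is uniform on a $\Gamma_0$-orbit. The conditional outcome is therefore a box.

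For $g\in\Gamma$, give player $g(i)$ the private bits of $i$ and the view $\lambda_i\circ g^{-1}$. This preserves the joint distribution of views and bits. By induction on the rounds, $g(i)$ now sees what $i$ saw before, so the profile played changes from $a$ to $g(a)$. Hence the outcome is $\Gamma$-invariant.

*Converses.* Let the program store $G$ and a target mixture $p$. Sampling can be done with arbitrarily small error.

In the silent case, each player finds an isomorphism from its presentation to the stored game. It draws an invariant profile with the shared bits and plays its part of the pullback. By invariance, the choice of isomorphism is irrelevant.

In the communicating case, the players first broadcast long random tags, which are distinct with probability close to 1. Each chooses an isomorphism that makes the sequence of tags, in the stored order of players, lexicographically least. Regarded as elements of $\Gamma$, these isomorphisms lie in one coset of $\Gamma_0$, so they pull back each box in the same way. The players draw a box with the shared bits and play its pullback. The outcome is a $\Gamma$-translate of $p$, which equals $p$. ∎

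## C Proof of Theorem 2

*Canonical tables.* Represent a game by a colored graph with one vertex for each player, action, pure profile, and pair (player, profile). Join each player and each profile to its actions, and each pair to its two components. Color each vertex by its kind and, for an action or a pair, by the rank of its name or payoff among those that occur.

A canonical labeling of this graph orders the players and actions. It gives a table $G^*$ that depends only on the isomorphism class of the game, together with an isomorphism onto $G^*$. Two actions lie in the same orbit exactly when marking one or the other in the frame gives the same canonical table. So orbits can be computed too.

If canonization is randomized, the players use shared bits. They amplify it so that, with probability at least $1-\varepsilon/4$, it is canonical for all the polynomially many graph sizes that can occur.

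*Sampling.* Truncated rejection sampling gives every point of a rational distribution at least $1-\delta$ times its probability, in time polynomial in the input length and $\log(1/\delta)$. We use $\delta=\varepsilon/(4n+4)$ for one shared draw and $n$ private draws. Together these lose a factor of at worst $1-\varepsilon/4$, pointwise.

*Part 1.* The tags are distinct with probability at least $1-\varepsilon/4$, and the tagged game then has automorphism group $\Gamma_0$. Condition on the views, on distinct tags, and on a successful choice of the canonization bits.

All players now hold the same table $G^*$. Their isomorphisms onto it differ by elements of $\Gamma_0$, so they pull back each box in the same way. There are at most $N$ boxes, and the players solve the same linear program with the same deterministic algorithm. The conditional outcome is therefore pointwise at least $(1-\varepsilon/4)q$, for a distribution $q$ with $W(q)\ge\operatorname{val}(G)$. Averaging, and using concavity, gives welfare at least $(1-\varepsilon/2)(1-\varepsilon/4)\operatorname{val}(G)$.

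*Part 2.* Let $J$ range over the $\Gamma$-orbits of players. A $\Gamma$-orbit $O$ of actions of players in $J$ meets all the sets $A_i$, $i\in J$, in equally many actions. So an invariant profile is specified by one distribution $p_J$ on such orbits for each $J$. Player $i\in J$ draws $O$ from $p_J$ and plays uniformly in $O\cap A_i$.

Call the profile a *grid profile* if each $p_J$ is the empirical distribution of a sequence of $t|J|$ orbits. There are at most $|A_i|$ orbits available for $J\ni i$. Hence there are at most $\prod_i|A_i|^t\le N^t$ grid profiles.

**Lemma 1.** *For every $p\in\mathcal S(G)$, some mixture of grid profiles is pointwise at least $e^{-n/t}p$.*

*Proof.* It suffices to treat a single invariant profile $(p_J)$. For each $J$, draw a sequence of $t|J|$ orbits independently from $p_J$. Let each player of $J$ choose a uniformly random position in the sequence and use the orbit found there. This describes a mixture of grid profiles.

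Conditioned on the positions being distinct within each $J$, the play has distribution $p$. Since $1-y/t\ge(1-y)^{1/t}$ for $y\in[0,1]$, this event has probability
$$\prod_J\prod_{l=0}^{|J|-1}\Bigl(1-\frac{l}{t|J|}\Bigr)\ge\prod_J\Bigl(\frac{|J|!}{|J|^{|J|}}\Bigr)^{1/t}\ge e^{-n/t}.\qquad∎$$

The silent program computes the canonical table $G^*$ of the untagged game and a mixture of its grid profiles with the greatest welfare. It draws a grid profile with the shared bits and plays its part of the pullback. Grid profiles are invariant, so all players obtain the same pullback. Lemma 1 and the error accounting of part 1 give the bound.

The last assertion follows from [3], using accuracy $\varepsilon/2$, the value $t=\lceil2n/\varepsilon\rceil$, and $n\le\log_2N$. ∎

## D Proof of Theorem 3

Theorem 2 shows that (d) implies (a) and (b).

Given (a) or (b), take $\varepsilon=1/10$. In a focal meeting game the payoff is then at least $9/10$. If the players meet with probability $p$, the payoff is at most $p+(1-p)/2$. So $p\ge4/5\ge r^{1-k}+N^{-1}$, which gives (c).

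It remains to derive (d) from (c). Let $P$ be the program in (c). We may assume that $c$ is an integer, that $r_0\ge2$, and that $P$ obeys its time bound whatever messages it receives. We first extract from $P$ a way of splitting a list of graphs. We then turn this into a labeling that is often consistent, and finally into an exactly canonical one.

### D.1 From lists of graphs to games

Let $L=(X_1,\dots,X_r)$ be a list of colored graphs, with $r\geq r_0$. Take the disjoint union of the graphs $\widehat X_j$. For each $j$, add a vertex $a_j$ adjacent to all vertices of $\widehat X_j$. Let $G(L)$ be the $k$-player meeting game on this graph with $R=\{a_1,\dots,a_r\}$. The neighborhood of $a_j$ induces $\widehat X_j$. So if the $X_j$ are pairwise non-isomorphic, then $G(L)$ is focal.

Call two lists *similar* if some bijection matches their members up to isomorphism. Every such bijection is induced by an isomorphism of the two games that fixes each player.

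Let $N$ be the size of $G(L)$, and let $b=O(\log N)$ be the number of rounds that $P$ uses on it. A *transcript* $\tau$ lists $b$ bits for each player, so there are $2^{kb}=\mathrm{poly}(N)$ transcripts.

Fix a shared string $s$, a transcript $\tau$ and a player $i$. Run $P$ for player $i$ alone, with a random view and random private bits, and feed it the other players' bits from $\tau$. Define the *weight*
$$w_{s,\tau,i}(j)=\Pr[\,i\text{ broadcasts its own bits of }\tau\text{ and then plays }a_j\,].$$

An isomorphism that fixes each player transports views without changing presentations or incoming bits. Hence, for given $s,\tau,i$, this weight depends only on the similarity class of $L$ and the isomorphism class of $X_j$.

Put $\gamma=N^{-c}$ and $\eta=\gamma/(2^{kb+1}rk)$.

**Lemma 2.** *Suppose that the members of $L$ are pairwise non-isomorphic. With probability at least $\gamma/2$ over $s$, there are $\tau,i,j,j'$ with $w_{s,\tau,i}(j)-w_{s,\tau,i}(j')>\eta$.*

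*Proof.* A joint run has transcript $\tau$ exactly when each player, fed the others' bits from $\tau$, broadcasts its own bits of $\tau$. Given $s$, these individual runs are independent. Thus
$$\Pr[\text{meet}\mid s]=\sum_\tau\sum_j\prod_iw_{s,\tau,i}(j).$$
Let $\bar w_{s,\tau,i}$ be the average of $w_{s,\tau,i}(j)$ over $j$. In the same way,
$$\sum_\tau\prod_i\bigl(r\,\bar w_{s,\tau,i}\bigr)=\Pr[\text{all play in }R\mid s]\le1.$$

Suppose that $s$ has no gap of the stated kind. Then each weight is within $\eta$ of the corresponding average. All these numbers lie in $[0,1]$, so $\prod_iw_{s,\tau,i}(j)\le\prod_i\bar w_{s,\tau,i}+k\eta$. Therefore
$$\Pr[\text{meet}\mid s]\le r^{1-k}+2^{kb}rk\eta=r^{1-k}+\gamma/2.$$
By (c), the unconditional probability is at least $r^{1-k}+\gamma$. So the strings with a gap have probability at least $\gamma/2$. ∎

### D.2 Signatures

Weights can only be estimated, and estimates are not isomorphism invariant. Random rounding repairs this.

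**Lemma 3.** *Given $L$, $\delta\in(0,1)$ and independent random strings $\sigma,\rho$, one can compute a signature for each member of $L$ in time polynomial in $1/\delta$ and the size of $L$. There are also ideal signatures with the following properties.*

1. *The ideal signature of $X_j$ depends only on $\sigma$, $\delta$, the similarity class of $L$, and the isomorphism class of $X_j$.*
2. *With probability at least $1-\delta$, all computed signatures equal the ideal ones.*
3. *If the members of $L$ are pairwise non-isomorphic, then with probability at least $1-\delta$ the ideal signatures are not all equal.*

*Proof.* Let $q=\lceil2/(\gamma\delta)\rceil$ and $Q=q2^{kb}kr$. Let $D$ be the least power of two with $D\ge6Q/\delta$. From $\sigma$, read independent shared strings $s_1,\dots,s_q$ and an offset $z$ uniform in $\{0,\eta/D,\dots,(D-1)\eta/D\}$. The ideal signature of $X_j$ is the vector
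$$\Bigl(\bigl\lfloor(w_{s_l,\tau,i}(j)+z)/\eta\bigr\rfloor\Bigr)_{l,\tau,i}.$$

Property 1 follows from the invariance of the weights. Two weights that differ by more than $\eta$ are rounded differently. So Lemma 2 gives property 3, since $(1-\gamma/2)^q\le\delta$.

Use $\rho$ to simulate $P$ and estimate all $Q$ weights. By Hoeffding's inequality, polynomially many runs make all errors smaller than $\eta/D$ with probability at least $1-\delta/2$. (Views can be sampled from fair bits with exponentially small bias.) The computed signatures use these estimates in place of the weights.

For a given weight $w$, at most three offsets put $w+z$ within $\eta/D$ of a multiple of $\eta$. The probability that this happens for some weight is at most $3Q/D\le\delta/2$. Outside these two failure events, every estimate is rounded exactly as its weight is. This proves property 2. ∎

### D.3 An isomorphism test

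**Lemma 4.** *Isomorphism of colored graphs can be decided with error probability at most $2\delta$, in time polynomial in their size and $1/\delta$.*

*Proof.* Fix $h$ with $2^h\ge r_0$. Given $X$, $Y$ and $y\in\{0,1\}^h$, let $Z_y$ be a disjoint union of $h$ parts. Part $l$ has color $l$, and is a copy of $\widehat X$ if $y_l=0$ and of $\widehat Y$ if $y_l=1$.

If $X\cong Y$, all the $Z_y$ are isomorphic. Otherwise they are pairwise non-isomorphic. Apply Lemma 3 to the list of all $Z_y$, and answer "isomorphic" exactly when the computed signatures are all equal. ∎

### D.4 A labeling that is often consistent

**Lemma 5.** *There are polynomial-time labelings $F_s$ such that $\Pr_s[F_s(X)=F_s(X')]\ge1/2$ for each pair of isomorphic graphs $X,X'$.*

*Proof.* Let $X$ have $\nu$ vertices. For a tuple $\bar v$ of distinct vertices, let $X_{\bar v}$ be $X$ with the $l$-th entry of $\bar v$ colored $l+1$ and all other vertices colored 1. We maintain a list of tuples, initially just the empty tuple, and perform $\nu$ stages. Each stage has three steps.

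1. Replace every tuple by all of its extensions by one vertex.
2. Using Lemma 4, keep one tuple for each isomorphism class of the graphs $X_{\bar v}$.
3. While at least $r_0$ tuples remain, apply Lemma 3 to the list of their graphs, and keep the tuples with the lexicographically least signature. If all signatures are equal, abort and output the identity permutation.

At the end, each tuple orders all vertices. Output an ordering in the list whose adjacency matrix is lexicographically least.

A stage ends with a nonempty list of fewer than $r_0$ tuples, so the list never has more than $r_0\nu$ members. Every iteration of step 3 shortens it or aborts. Thus there are polynomially many calls to Lemmas 3 and 4. Reserve a separate block of $s$ for each possible call. In particular, the block $\sigma$ used in step 3 is determined by the stage and the iteration number.

Define the *ideal run* by using exact isomorphism tests and ideal signatures, with the same blocks $\sigma$. We claim that the set of isomorphism classes in its list depends only on these blocks and on the isomorphism class of $X$. This follows by induction. The classes of the extensions of $X_{\bar v}$ are determined by the class of $X_{\bar v}$. After step 2 each class occurs once, so the list is determined up to similarity. Property 1 of Lemma 3 then handles step 3.

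For a full ordering $\bar v$, the class of $X_{\bar v}$ determines the adjacency matrix. So the ideal runs on $X$ and $X'$ either both abort or produce the same graph.

As long as the actual run agrees with the ideal one, every list in step 3 has pairwise non-isomorphic members. Each call uses fresh bits, so it errs or aborts with conditional probability at most $2\delta$. Choose $\delta=1/\mathrm{poly}(\nu)$ so that these probabilities sum to at most $1/4$. With probability at least $1/2$, the runs on both $X$ and $X'$ are then ideal and do not abort. ∎

### D.5 Exact canonization

Compose $\nu^2+1$ independent copies of the labeling of Lemma 5, and follow the images of two isomorphic graphs. While they differ they are still isomorphic, so the next copy makes them equal with probability at least $1/2$. Once equal, they stay equal.

They therefore end up different with probability at most $2^{-\nu^2-1}$. There are at most $2^{\nu^2}$ pairs of graphs on $\nu$ vertices. So with probability at least $1/2$, the composition is canonical on all these graphs at once. This proves (d). ∎

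## E Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose that an efficient terse program earns at least $r^{1-k}+N^{-c}$ in all focal meeting games with $r\ge r_0$, whatever the value of $\theta$.

Given a game of size $N$ with $\theta=1/4$, let each player change $\theta$ to $2^{-N}$ in its presentation and run this program. The new size is $N'=O(N^2)$. The players meet with probability at least
$$r^{1-k}+(N')^{-c}-2^{1-N}.$$
For large $r$ this is at least $r^{1-k}+N^{-3c}$. So statement (c) of Theorem 3 holds, and hence (d) does. ∎

*Corollary 2.* We must derandomize (d). Under the hypothesis, one can list in time $\mathrm{poly}(m)$ a multiset $\Omega$ of $m$-bit strings on which every circuit of size at most $m$ has acceptance rate within $1/10$ of its true acceptance probability [19]. Take $m$ to be a sufficiently large polynomial in $\nu$, and truncate strings as needed.

Let $F_s$ be as in Definition 1. Let $\rho\mapsto\pi_\rho$ be a polynomial-time map that turns random strings into permutations, within statistical distance $1/10$ of uniform. For $s\in\Omega$, let $F'_s(X)$ be a most frequent graph among the $F_s(\pi_\rho X)$, $\rho\in\Omega$. This gives a polynomial-time labeling.

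Fix an isomorphism class $\mathcal X$. Call $s$ *concentrated* if $F_s$ takes a single value on at least $9/10$ of $\mathcal X$. Choose $Y_1,\dots,Y_q\in\mathcal X$ independently and uniformly, with $q=10|s|+1$. If $s$ is not concentrated, then $F_s(Y_1)=\dots=F_s(Y_q)$ has probability at most $0.9^{q-1}<2^{-|s|}$. So we can fix $Y_1,\dots,Y_q$ such that these equalities hold only for concentrated $s$.

A polynomial-size circuit tests the equalities, and it accepts at least half of all $s$. Hence $\Omega$ contains a concentrated $s$, with frequent value $Y$, say. For every $X\in\mathcal X$, we have $F_s(\pi_\rho X)=Y$ for at least $8/10$ of all $\rho$, and so for at least $7/10$ of the $\rho\in\Omega$. Thus $F'_s$ is constant on $\mathcal X$.

The composition of all the $F'_s$, $s\in\Omega$, is therefore constant on every class. ∎

## F Proof of Theorem 4

(c) ⇒ (a). Compute the canonical table, choose its first grid profile of greatest average payoff with $t=\lceil n/\varepsilon\rceil$, and output the pullback. The pullback does not depend on the isomorphism used, so this is a rule. Average payoff is linear in the distribution, so Lemma 1 gives the guarantee.

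(a) ⇒ (b). Take $\varepsilon=1/10$, as in Section D.

(b) ⇒ (c). Define the signature of $X_j$ to be the pair of probabilities with which the rule makes the two players choose $a_j$ in $G(L)$. It depends only on the similarity class of $L$ and the class of $X_j$. If all signatures are equal, the players meet with probability at most $1/r$. So Lemma 3 holds without randomness and without error. The test of Lemma 4 is then exact. Every run in Lemma 5 is ideal and does not abort, so that labeling is canonical. ∎

## G Proof of Theorem 5

(a) ⇒ (b) is as in Section D.

(b) ⇒ (c). Given graphs $X$ and $Y$, form the list $L$ of the graphs $Z_y$ from Lemma 4. If $X\not\cong Y$, then $G(L)$ is focal, and the players meet with probability at least $r^{1-k}+N^{-c}$.

If $X\cong Y$, then each player's copy of $R$ is a single $\Gamma_0$-orbit. Every box has meeting probability $0$ or $r^{1-k}$. By Theorem 1, the players meet with probability at most $r^{1-k}$. Polynomially many simulations of the play distinguish the two cases.

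(c) ⇒ (a). Replace step 3 of Algorithm 1 as follows. The player with the largest tag broadcasts its table of the tagged game, and this table serves as $G^*$. Each player computes an isomorphism onto $G^*$, and the orbits of $G^*$, using the graphs of Section C.

Finding isomorphisms and orbits of graphs reduces in polynomial time to isomorphism testing [22]. We amplify the tests so that all players succeed with probability at least $1-\varepsilon/4$. The proof of part 1 of Theorem 2 used only that the players hold a common table, its orbits, and isomorphisms onto it. It therefore applies here. ∎

## H Proof of Theorem 6

Dinur's PCP theorem [7] gives constants $\kappa\geq 1$ and $\mu\in(0,1)$, and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $K\le m(\log m)^\kappa$ clauses, for large $m$. Satisfiable formulas stay satisfiable. In the image of an unsatisfiable formula, at most $(1-\mu)K$ clauses can be satisfied at once. By repeating the whole formula we may assume that $K\ge m$.

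The usual reduction to CLIQUE now gives a graph $H$ with at most $3K$ vertices. Its clique number $\omega$ equals $K$ in the satisfiable case and is at most $(1-\mu)K$ otherwise.

For $2\le n\le K$, consider the named symmetric game in which $n$ players each choose a vertex of $H$. All receive 1 if the vertices are distinct and pairwise adjacent, and 0 otherwise. Its size satisfies $n\le\log_2N=O(n\log K)$.

*The value.* A common mixed action $x$ pays $n!\sum_C\prod_{v\in C}x_v$, where $C$ ranges over the $n$-cliques. This is affine when mass moves between two non-adjacent vertices. So some maximizer is supported on a clique. On a clique, Maclaurin's inequality shows that the uniform distribution is best. Hence
$$\operatorname{val}_0=g(\omega),\qquad\text{where } g(\omega)=\prod_{j=0}^{n-1}\Bigl(1-\frac j\omega\Bigr).$$
This product is zero when $\omega<n$. If $n\le\omega\le(1-\mu)K$, then for $j<n$,
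$$0\le1-\frac j\omega\le1-\frac{(1+\mu)j}{K}\le\Bigl(1-\frac jK\Bigr)\Bigl(1-\frac{\mu j}K\Bigr).$$
So in the unsatisfiable case $\operatorname{val}_0\le\Delta\, g(K)$, where $\Delta=\exp(-\mu n(n-1)/(2K))$.

*The test.* Suppose that a silent program guarantees a fraction $2\Delta$ of $\operatorname{val}_0$. It earns at least $2\Delta g(K)$ in the satisfiable case. By Theorem 1, it earns at most $\Delta g(K)$ otherwise. Since $\Delta\ge e^{-n}$ and $g(K)\ge n!/n^n\ge e^{-n}$, we can distinguish the cases with $N^{O(1)}$ simulations.

Put $\beta=\kappa+3$, and note that $K/(\log K)^{\kappa+1}=o(m)$.

*Part 1.* Take $n=\lceil C_0\sqrt K\rceil$, with the constant $C_0$ so large that $2\Delta$ is below the guaranteed fraction. Then $\log N=O(\sqrt K\log K)$ and $\log\log N=\Theta(\log K)$. The test takes time $\exp(O(K/(\log K)^{\beta-2}))=2^{o(m)}$.

*Part 2.* Take $n=\lceil K/(\log K)^{\kappa+2}\rceil$. Then $\ln(1/\Delta)=\Omega(n/(\log n)^{\kappa+2})$, so $2\Delta\le\exp(-n/(\log n)^\beta)$ for large $m$. The test takes time $N^{O(1)}=\exp(O(K/(\log K)^{\kappa+1}))=2^{o(m)}$.

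Either conclusion contradicts randomized ETH. ∎
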